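# On the Choice of the Initial Weight in the Super Halley Family: A Rigidity Theorem on the Main Cardioid

Claude

*Autonomous unpublished manuscript*

***Abstract*—The super Halley family of Barrada, Benkhouya, Lahmer and Chana is generated by the recursion V<sub>p+1</sub> = 1 + (L/2)V<sub>p</sub>², started from the super Halley weight. We ask whether this initial weight, the seed, affects the complex values of L for which V<sub>p</sub> tends to Euler's weight. Newton's seed gives convergence on a whole cardioid. We prove that it is essentially the only seed that does. Let V<sub>0</sub> be meromorphic on the cardioid, with V<sub>0</sub>(0) = 1, and continuable across a boundary point. Unless V<sub>0</sub> is Euler's weight or belongs to the sequence generated by Newton's seed, the weights tend to infinity on an open subset of the cardioid that accumulates at that point. For the Halley, Ostrowski and super Halley seeds, this happens at every boundary point. The proof rests on a rigidity theorem for λz + z²: a marked point that is holomorphic across an arc of |λ| = 1, and is attracted to 0 on the inner side of the arc, lies in the grand orbit of 0 or of the critical point.**

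***Index Terms*—Nonlinear equations, Super Halley's method, Euler's method, Main cardioid, Marked points, Parabolic implosion**

## I. Introduction

Many iterative methods for a simple root of an equation $f(x)=0$ have the form $x_{n+1}=F(x_n)$, where

$$F(x)=x-V(L_f(x))\frac{f(x)}{f'(x)},\qquad L_f=\frac{ff''}{f'^2}. \tag{1}$$

The weight $V=1$ gives Newton's method, and $V=1+L/2$ gives Chebyshev's. Solving the second-degree Taylor equation exactly gives Euler's method [1], whose weight is

$$E(L)=\frac{2}{1+\sqrt{1-2L}},\qquad E=1+\frac L2E^2 .$$

Barrada, Benkhouya, Lahmer and Chana [2] avoid the square root by repeated substitution:

$$V_{p+1}(L)=1+\frac L2V_p(L)^2,\qquad p=0,1,2,\dots \tag{2}$$

Their seed is the super Halley weight $V_0=(2-L)/(2-2L)$ of [3]. A related family built on Halley's method appears in [4]. We write $F_p$ for the map (1) with weight $V_p$.

Under monotonicity hypotheses on a real interval, it is shown in [2] that a larger $p$ gives faster convergence. We ask a different question, about the seed. *For which seeds do the weights $V_p$ converge to $E$ wherever $E$ is an attracting fixed point of (2)?*

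The region in question is the cardioid

$$\mathcal C=\{\lambda-\lambda^2/2:\ |\lambda|<1\},\qquad \mathcal C\cap\mathbb R=(-3/2,\,1/2).$$

One would expect a seed closer to $E$ to be safer. We show that this is false. Among rational seeds with $V_0(0)=1$, only Newton's weight and its successors under (2) converge on all of $\mathcal C$. Theorem 2 gives a stronger, local statement.

Dynamical studies of root-finding methods, such as [5], [6], concern the iteration of one map $F$. Our question concerns the limit in $p$, and the closest work is on marked points of polynomial families. Baker and DeMarco [7, Theorem 3.4] proved that two constants $a,b$ have bounded orbits under $z^2+c$ for exactly the same parameters $c$ only if $a^2=b^2$. DeMarco [8] proved that a marked point which is stable throughout a non-isotrivial algebraic family is preperiodic. Favre and Gauthier [9] developed a general theory of relations between marked points of polynomials. Our Theorem 1 needs neither algebraicity nor an equality of parameter sets. Its hypothesis is an inclusion, on one side of an arbitrarily short arc. We know of no earlier rigidity theorem under such a hypothesis.

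Three ideas are borrowed. Yoccoz [10] studied the linearizing coordinate of the critical point as a function of the multiplier. The iterates in Lemma 5 are those of the Douady–Lavaurs theory of parabolic implosion [11], although we prove directly what we need. The degenerating Blaschke products of Lemma 1 were studied by Ivrii [12], following McMullen.

## II. Derivation of the associated quadratic iteration

Let $\mathbb D$ be the unit disc, and put $L=\lambda-\lambda^2/2$. This maps $\mathbb D$ conformally onto $\mathcal C$, and $LE(L)=\lambda$. Set

$$P_\lambda(z)=\lambda z+z^2,\qquad a_p(\lambda)=\tfrac12\big(LV_p(L)-\lambda\big). \tag{3}$$

This elementary change of variables turns (2) into $a_{p+1}=P_\lambda(a_p)$. Euler's weight corresponds to the fixed point $0$. The other fixed point is $1-\lambda$, with multiplier $2-\lambda$. For $L\notin\overline{\mathcal C}$ both fixed points repel.

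Define $W_0=0$ and $W_{m+1}=1+\frac L2W_m^2$, so that $W_1$ is Newton's weight and $W_2$ is Chebyshev's. Under (3), $W_m$ corresponds to the critical orbit

$$\omega_m(\lambda)=P_\lambda^m(-\lambda/2).$$

We use the following standard facts [13]. Let $K_\lambda$ and $J_\lambda$ be the filled Julia set and the Julia set.

- If $|\lambda|\le1$ and $|z|>2$, then $|P_\lambda(z)|>|z|$ and $z\notin K_\lambda$.
- If $|\lambda|<1$, the interior of $K_\lambda$ is the basin $A_\lambda$ of $0$. It is a Jordan domain containing the critical point. In particular $W_m\to E$ locally uniformly on $\mathcal C$.
- If $\lambda$ is a root of unity, the interior of $K_\lambda$ is the parabolic basin of $0$. It contains the critical orbit, which is infinite. Each of its components contains a point whose orbit meets the critical point.
- If $0<|\lambda|<1$, there is a Koenigs function $\phi_\lambda:A_\lambda\to\mathbb C$ with $\phi_\lambda\circ P_\lambda=\lambda\phi_\lambda$ and $\phi_\lambda(\omega_0)=1$. Its local inverse at $0$ extends to a univalent map $\psi_\lambda:\mathbb D\to A_\lambda$, and to no larger disc. Both maps are holomorphic in the pair of variables, and

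$$\psi_\lambda(\lambda w)=P_\lambda(\psi_\lambda(w)),\qquad \psi_\lambda(\lambda^m)=\omega_m(\lambda)\quad(m\ge1).$$

Put $\Delta_\lambda=\psi_\lambda(\mathbb D)$. For $z\in A_\lambda$, the *entry time* $N_\lambda(z)$ is the least $n\ge0$ with $P_\lambda^n(z)\in\Delta_\lambda$.

We also use three classical theorems.

- The Julia sets $J_\lambda$ move holomorphically over $\mathbb D$, and the motion compatible with the dynamics is unique [14].
- A holomorphic motion of a plane set, parametrized by $s\in\mathbb D$ and based at $0$, extends to a motion of $\mathbb C$ by $\frac{1+|s|}{1-|s|}$-quasiconformal maps [15].
- A $K$-quasiconformal homeomorphism of $\mathbb D$ that is the identity on the boundary moves each point a hyperbolic distance bounded in terms of $K$ alone [16].

## III. Analysis of convergence

Throughout this section, $U$ is an open disc centred on the unit circle, $a$ is holomorphic in $U$, and $a_p(\lambda)=P_\lambda^p(a(\lambda))$. We assume that

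$$a(\lambda)\in A_\lambda\quad\text{for all }\lambda\in U\cap\mathbb D. \tag{4}$$

We first show that the entry time of $a$ stays bounded near the circle. We then show that the Koenigs coordinate of $a$ satisfies an integrality condition at the roots of unity.

### A. A uniform entry time

**Lemma 1.** *For each $R>0$ there is a bounded function $\eta$ on $\{1/2\le|\lambda|<1\}$ such that*

$$N_\lambda(z')\le N_\lambda(z)+\frac{\eta(\lambda)}{1-|\lambda|}$$

*whenever $z,z'$ are at hyperbolic distance at most $R$ in $A_\lambda$. Moreover, $\eta(\lambda)\to0$ as $\lambda$ tends to any point of the unit circle that is not a root of unity.*

*Proof:* Put $\varepsilon=1-|\lambda|$. Since $P_\lambda$ does not increase hyperbolic distances, we may take $\eta=\varepsilon\sup N_\lambda$, the supremum being over the closed $R$-neighbourhood of $\Delta_\lambda$.

A Riemann map conjugates $P_\lambda|_{A_\lambda}$ to $b(z)=z(z+\lambda)/(1+\bar\lambda z)$, and we work in this model. For $|z|\le t<1$,

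$$|b(z)|\le\Big(1-\frac{(1-t)\varepsilon}{2}\Big)|z|,\qquad \Big|\frac{b(z)}{\lambda z}-1\Big|=\frac{(1-|\lambda|^2)|z|}{|\lambda|\,|1+\bar\lambda z|}\le\frac{4\varepsilon|z|}{1-t}. \tag{5}$$

The Koenigs function of $b$ with derivative $1$ at $0$ is

$$\kappa_\lambda(z)=z\prod_{n\ge0}\frac{b^{n+1}(z)}{\lambda\, b^n(z)}.$$

By (5), it is bounded by $\exp(8/(1-t)^2)$ on $|z|\le t$. The $\kappa_\lambda$ therefore form a normal family. Their inverses exist on a common disc, so $\Delta_\lambda$ contains a disc $|z|<t_0$ independent of $\lambda$.

Let $\lambda\to\lambda_0$, where $|\lambda_0|=1$ and $\lambda_0$ is not a root of unity. Then $b(z)\to\lambda_0z$. Every limit $\kappa$ of $\kappa_\lambda$ satisfies $\kappa(\lambda_0z)=\lambda_0\kappa(z)$, so it is the identity. Hence $\Delta_\lambda$ eventually contains any given compact subset of $\mathbb D$.

Fix $\delta>0$ and let $n=\lceil\delta/\varepsilon\rceil$. By Schwarz's lemma, $b^n(\Delta_\lambda)$ lies in $|z|\le|\lambda|^n\le e^{-\delta}$. Thus $b^n$ maps the $R$-neighbourhood of $\Delta_\lambda$ into a disc $|z|\le t(R,\delta)<1$.

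For $\delta=1$, (5) shows that $O(1/\varepsilon)$ further iterations bring this disc into $|z|<t_0$. So $\eta$ is bounded. For arbitrary $\delta$ and $\lambda$ near $\lambda_0$, the disc already lies in $\Delta_\lambda$, so $\eta\le\delta+\varepsilon$. ■

**Lemma 2.** *Let $1/2\le|\lambda_1|<1$ and $D_1=\{|\lambda-\lambda_1|<1-|\lambda_1|\}$. There is a holomorphic motion $h_\lambda$ of $\mathbb C$ over $D_1$, based at $\lambda_1$, that conjugates $P_{\lambda_1}$ to $P_\lambda$ and preserves entry times.*

*If $D_1\subset U$ and $|\lambda-\lambda_1|\le(1-|\lambda_1|)/2$, the hyperbolic distance in $A_\lambda$ from $h_\lambda(a(\lambda_1))$ to $a(\lambda)$ is at most an absolute constant $R$.*

*Proof:* The motion is the standard quasiconformal deformation [17]. Put $\alpha=\log(\lambda/\lambda_1)/\log|\lambda_1|$, so that $\operatorname{Re}\alpha>-1$. The quasiconformal map $s(w)=w|w|^\alpha$ preserves $\mathbb D$, fixes $1$, and satisfies $s(\lambda_1w)=\lambda s(w)$.

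The Beltrami coefficient of $s\circ\phi_{\lambda_1}$, extended by zero, is invariant under $P_{\lambda_1}$ and holomorphic in $\lambda$. Integrate it with $h_\lambda(0)=0$ and $h_\lambda(-\lambda_1/2)=-\lambda/2$. The conjugated map is a quadratic polynomial with multiplier $\lambda$ at $0$ and critical point $-\lambda/2$, so it is $P_\lambda$. Also $\phi_\lambda\circ h_\lambda=s\circ\phi_{\lambda_1}$, which gives $h_\lambda(\Delta_{\lambda_1})=\Delta_\lambda$.

Now move $J_{\lambda_1}$ by $h_\lambda$, and move the point $a(\lambda_1)$ by $a(\lambda)$. By (4), this is a holomorphic motion. Extend it to a motion $\tilde h_\lambda$ of $\mathbb C$. For the stated $\lambda$, the map $\tilde h_\lambda\circ h_\lambda^{-1}$ is $9$-quasiconformal, fixes $J_\lambda$ pointwise, and sends $h_\lambda(a(\lambda_1))$ to $a(\lambda)$. The displacement theorem [16] gives the bound. ■

**Lemma 3.** *There are $p\ge0$ and a disc $U'\subset U$ with the same centre such that $a_p(\lambda)\in\Delta_\lambda$ for all $\lambda\in U'\cap\mathbb D$.*

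*Proof:* Take a polar rectangle $S=\{te^{i\vartheta}:t_1\le t<1,\ |\vartheta-\vartheta_*|\le\delta\}$, where $e^{i\vartheta_*}$ is the centre of $U$. Make it so small that Lemma 2 applies, with $D_1\subset U$, at each of its points. Put

$$Y(\lambda)=(1-|\lambda|)\,N_\lambda(a(\lambda)).$$

If $\lambda,\lambda'\in S$ lie on one radius and $1-|\lambda'|=2(1-|\lambda|)$, Lemmas 1 and 2 give

$$Y(\lambda)\le\tfrac12Y(\lambda')+\eta(\lambda).$$

The sets $\{\lambda:a_n(\lambda)\in\Delta_\lambda\}$ are open and increasing, so $Y$ is bounded on compact subsets of $S$. The inequality then shows that $Y$ is bounded on $S$. It also shows that $Y\to0$ along every radius that does not end at a root of unity.

The holomorphic function $r(\lambda)=\phi_\lambda(a(\lambda))$ satisfies $|r|\le|\lambda|^{-N_\lambda(a(\lambda))}\le e^{2Y}$. It is therefore bounded in $S$, and its boundary values have modulus at most $1$ almost everywhere on the outer side.

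Hence $\log|r|\le C\sigma$, where $\sigma$ is the harmonic measure of the other three sides. By reflection, $\sigma=O(1-|\lambda|)$ near $e^{i\vartheta_*}$. So there is a disc $U'$ such that $|\lambda^pr(\lambda)|<1$ on $U'\cap\mathbb D$ for all large $p$.

Take $p$ so large that also $a_p(\lambda)\in\Delta_\lambda$ at one point of $U'\cap\mathbb D$. The holomorphic functions $a_p(\lambda)$ and $\psi_\lambda(\lambda^pr(\lambda))$ agree near that point, and hence throughout $U'\cap\mathbb D$. ■

### B. Behaviour near a root of unity

Let $d_q(w)$ denote the distance from $w$ to the set of $q$-th roots of unity.

**Lemma 4.** *Let $\lambda=te^{2\pi i\theta}$, where $0<t<1$ and $\theta$ is rational with denominator $q$. Then $\psi_\lambda$ extends to a univalent map from*

$$\Omega_\lambda=\mathbb C\setminus\bigcup_{j\ge0}\lambda^{-j}[1,\infty)$$

*into $A_\lambda$. For $w\in\mathbb D$,*

$$|P_\lambda^q(z)-z|\le\frac{4(1-t^q)}{d_q(w)}\quad\text{on the path }\psi_\lambda([0,w]). \tag{6}$$

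*Proof:* The domain $\Omega_\lambda$ is starlike, and $\lambda\Omega_\lambda\subset\Omega_\lambda$. Suppose $\psi_\lambda$ has been extended to $\Omega_\lambda\cap\{|w|<s\}$ with $\phi_\lambda\circ\psi_\lambda=\mathrm{id}$.

On $\Omega_\lambda\cap\{|w|<s/t\}$, the function $\psi_\lambda(\lambda w)$ omits the critical value $\omega_1$, because $\phi_\lambda(\omega_1)=\lambda$ and $w\ne1$. It therefore lifts through $P_\lambda$. The lift that fixes $0$ extends $\psi_\lambda$ and is again a right inverse of $\phi_\lambda$. Induction gives the first assertion.

For $0\le s\le1$ we have $d_q(sw)\ge1-s$ and $d_q(sw)\ge d_q(w)-(1-s)$. So the segment $[0,w]$ is at distance at least $d_q(w)/2$ from the slits. Since $|\psi_\lambda|\le2$, Cauchy's estimate gives $|\psi_\lambda'|\le4/d_q(w)$ on it. Now use $P_\lambda^q(\psi_\lambda(u))=\psi_\lambda(t^qu)$. ■

**Lemma 5.** *Let $\lambda_0$ be a root of unity with parabolic basin $\mathcal B$. Let $\lambda_n\in\mathbb D$ and $m_n\to\infty$, with $m_n|\lambda_n-\lambda_0|$ bounded. Let $\Gamma_n$ be paths from $z_n$ to $0$, where $z_n\to z_0\in\mathcal B$. Then $\sup_{z\in\Gamma_n}|P_{\lambda_n}^{m_n}(z)-z|$ does not tend to $0$.*

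*Proof:* Put $Q_n=P_{\lambda_n}^{m_n}$. We first show that a compact set $X\subset\mathcal B$ contains a bounded number of critical values of $Q_n$.

Let $q$ be the order of $\lambda_0$. Write $P^q_{\lambda_0}(z)=z+cz^{\nu+1}+\cdots$ with $c\ne0$, and put $Z=-1/(\nu cz^\nu)$. With $\varepsilon=|\lambda-\lambda_0|$, we have $P_\lambda^q(z)=P_{\lambda_0}^q(z)(1+O(\varepsilon))$ near $0$. Therefore

$$Z(P_\lambda^q(z))=Z+1+O(|Z|^{-1/\nu})+O(\varepsilon|Z|).$$

Choose $T$ and $\delta$ so that the error is at most $1/2$ when $T\le|Z|\le2\delta/\varepsilon$. Increase $T$ so that $\{|Z|\ge T\}$ and its first $q$ images miss $X$.

Some fixed iterate $P_\lambda^M$ maps $X$ into a bounded part of $\{\operatorname{Re}Z>T\}$ for all $\lambda$ near $\lambda_0$. The orbit then stays in $\{\operatorname{Re}Z>T\}$ for $\lfloor\delta/\varepsilon\rfloor$ iterations of $P_\lambda^q$. Consequently an orbit visits $X$ at most $M+1$ times in any time interval of length $\delta/\varepsilon$. The critical values of $Q_n$ are $\omega_1(\lambda_n),\dots,\omega_{m_n}(\lambda_n)$, so their number in $X$ is bounded.

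Pass to a subsequence. There is then a closed discrete subset $\Sigma$ of $\mathcal B$ such that each compact subset of $\mathcal B\setminus\Sigma$ is eventually free of critical values of $Q_n$.

We claim the following. Let $D$ be a disc with $\overline D\subset\mathcal B\setminus\Sigma$. Suppose a fixed compact subset of $D$ contains continua $\gamma_n$, with diameters bounded below, on which $\sup|Q_n-\mathrm{id}|\to0$. Then $Q_n\to\mathrm{id}$ locally uniformly in $D$.

Indeed, for large $n$ the continuum $\gamma_n$ lies in one component of $Q_n^{-1}(D)$. Let $g_n:D\to\mathbb C$ be the corresponding inverse branch, so that $|g_n|\le2$. Every limit of $g_n$ is the identity on a nondegenerate continuum, and hence on $D$. So $g_n\to\mathrm{id}$, and the claim follows.

Suppose now that the supremum in the lemma tends to $0$. Let $\mathcal B_0$ be the component of $\mathcal B$ containing $z_0$. The paths $\Gamma_n$ cross a small circle about $z_0$ that avoids $\Sigma$. Along a subsequence the crossing points converge, and the claim applies to a disc about their limit.

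Applying the claim along chains of discs gives $Q_n\to\mathrm{id}$ locally uniformly on $\mathcal B_0\setminus\Sigma$. The maximum principle extends this to $\mathcal B_0$.

However, some iterate $P_{\lambda_0}^j$ has a critical point in $\mathcal B_0$. By Hurwitz's theorem, it is a limit of critical points of $P^j_{\lambda_n}$. These are critical points of $Q_n$ once $m_n\ge j$, which contradicts $Q_n'\to1$. ■

The next lemma is purely function-theoretic. It uses Kolmogorov's device of taking a fractional power.

**Lemma 6.** *Let $\rho$ be holomorphic, with $\operatorname{Im}\rho>0$, in an upper half-disc centred at $\theta\in\mathbb R$. Suppose that $|\rho(\theta+iy)-\rho_0|\le Cy$ for small $y>0$, where $\rho_0$ is real. Then*

$$k=\lim_{y\downarrow0}\frac{\rho(\theta+iy)-\rho_0}{iy}$$

*exists, and $0<k\le C$. Moreover, every increasing arithmetic progression $(X_n)$ has a subsequence along which, for every fixed $h>0$,*

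$$X_n\Big(\rho\big(\theta+X_n^{-1}+ihX_n^{-2}\big)-\rho_0\Big)\to k .$$

*Proof:* Assume $\theta=\rho_0=0$, and let $\delta$ be the radius. The map $z=-1/\tau-\tau/\delta^2$ sends the half-disc conformally onto the upper half-plane. The Nevanlinna representation gives

$$-1/\rho=\beta z+g(z),\qquad \beta\ge0,\quad \operatorname{Im}g\ge0,\quad g(iT)=o(T)\ \text{ as }T\to\infty.$$

The hypothesis forces $\beta\ge1/C$. The first assertion follows with $k=1/\beta$.

The point $\tau=X_n^{-1}+ihX_n^{-2}$ corresponds to $z=-X_n+ih+O(1/X_n)$. It remains to show that $g(z)=o(X_n)$ at these points, along a subsequence. This is clear if $g$ is constant.

Otherwise $u=\operatorname{Re}\sqrt{-ig}$ is positive and harmonic, with $u^2\le|g|\le2u^2$. It dominates its Poisson integral over the line $\operatorname{Im}z=1$, so

$$\min_{-2T\le x\le-T}u(x+i)\le5\pi\,u(i+iT)=o(\sqrt T).$$

Thus there are $x_l\to-\infty$ with $u(x_l+i)=o(|x_l|^{1/2})$. Choose $n=n(l)$ so that $X_n+x_l$ is bounded. Harnack's inequality gives the required estimate for every fixed $h$. ■

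### C. The rigidity theorem

**Theorem 1.** *Let $a$ be holomorphic in a disc $U$ centred on the unit circle. Suppose that $P_\lambda^n(a(\lambda))\to0$ for every $\lambda\in U\cap\mathbb D$. Then there are $p,m\ge0$ such that*

$$P_\lambda^p(a(\lambda))\equiv0\qquad\text{or}\qquad P_\lambda^p(a(\lambda))\equiv P_\lambda^m(-\lambda/2).$$

*Proof:* We may replace $a$ by an iterate. By the identity theorem, we may also replace $U$ by any smaller disc centred on the circle. By Lemma 3, we may therefore assume that $a(\lambda)\in\Delta_\lambda$ on $U\cap\mathbb D$. If $a\equiv0$ we are done. Otherwise we may assume that $a$ has no zeros in $U$. Then

$$a(\lambda)=\psi_\lambda\big(e^{2\pi i\rho(\tau)}\big),\qquad\lambda=e^{2\pi i\tau},$$

where $\rho$ is holomorphic, with $\operatorname{Im}\rho>0$, in an upper half-disc based on an open real interval $I$. We shall use the elementary implication

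$$d_q(e^{2\pi i\rho})\le\tfrac12\quad\Longrightarrow\quad\operatorname{dist}\big(\rho,\tfrac1q\mathbb Z\big)\le d_q(e^{2\pi i\rho}).$$

*Step 1: radial approach to a rational.* Let $\theta\in I$ be rational with denominator $q$, and put $\lambda_0=e^{2\pi i\theta}$. We claim that $d_q(e^{2\pi i\rho(\theta+iy)})=O(y)$.

If not, (6) gives a sequence of paths from $a(\lambda)$ to $0$ on which $P_\lambda^q-\mathrm{id}\to0$. Since $a(\lambda_0)\ne0$, a Hausdorff limit of these paths is a nondegenerate continuum of fixed points of $P_{\lambda_0}^q$. This is impossible.

By continuity in $y$, there is therefore a number $\rho(\theta)\in\frac1q\mathbb Z$ with $\rho(\theta+iy)=\rho(\theta)+O(y)$. Let $k(\theta)>0$ be the limit given by Lemma 6.

For $\lambda=e^{2\pi i(\theta+iy)}$ and $\operatorname{Re}\xi>0$, put

$$G_y(\xi)=\psi_\lambda\big(e^{2\pi i\rho(\theta)-2\pi y\xi}\big).$$

Then $a(\lambda)=G_y(k(\theta)+o(1))$. Also $G_y(m)=\omega_m(\lambda)$ for each of the infinitely many positive integers $m$ with $m\theta\equiv\rho(\theta)\pmod 1$.

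The $G_y$ are bounded by $2$. Let $G$ be a subsequential limit as $y\to0$. It takes values in $K_{\lambda_0}$, and it is nonconstant because the points $\omega_m(\lambda_0)$ are distinct. Its image is thus open, so $a(\lambda_0)=G(k(\theta))$ lies in the parabolic basin. Furthermore,

$$k(\theta)\in\mathbb Z\ \text{ and }\ \rho(\theta)\equiv k(\theta)\theta\ (\mathrm{mod}\ 1)\quad\Longrightarrow\quad a(\lambda_0)=\omega_{k(\theta)}(\lambda_0). \tag{7}$$

*Step 2: a uniform estimate at neighbouring rationals.* Let $\theta_n$ be the Farey neighbours of $\theta$ on the right. Their denominators $q_n=nq+q'$ are prime to $q$, and $\theta_n-\theta=1/(qq_n)$. Put $\tau_{n,h}=\theta_n+ih/q_n^2$. We claim that there is a constant $C$ such that, for all large $n$ and all $0<h\le1$,

$$d_{q_n}\big(e^{2\pi i\rho(\tau_{n,h})}\big)\le Ch/q_n .$$

Suppose not, and take a sequence of pairs $(n,h)$ with $n\to\infty$ along which the ratio of the left side to $h/q_n$ tends to infinity. For $\lambda=e^{2\pi i\tau_{n,h}}$ we have $1-|\lambda|^{q_n}\le2\pi h/q_n$ and $|\lambda-\lambda_0|=O(1/q_n)$. By (6), $P_\lambda^{q_n}-\mathrm{id}\to0$ on paths from $a(\lambda)$ to $0$. Since $a(\lambda_0)$ lies in the parabolic basin, this contradicts Lemma 5.

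For $h\le h_0=\min(1,1/(3C))$, continuity shows that the point of $\frac1{q_n}\mathbb Z$ nearest to $\rho(\tau_{n,h})$ does not depend on $h$. It must be $\rho(\theta_n)$. Hence

$$|\rho(\tau_{n,h})-\rho(\theta_n)|\le\frac{Ch}{q_n}\quad(0<h\le h_0),\qquad k(\theta_n)\le Cq_n. \tag{8}$$

*Step 3: integrality.* Write $k=k(\theta)$, and apply Lemma 6 with $X_n=qq_n$. From now on, $n$ runs through the resulting subsequence. By (8), for every $h\le h_0$,

$$\limsup_n\big|qq_n(\rho(\theta_n)-\rho(\theta))-k\big|\le Cqh .$$

So the integers $qq_n(\rho(\theta_n)-\rho(\theta))$ tend to $k$. Thus $k$ is an integer, and for large $n$,

$$\rho(\theta_n)-k\theta_n=\rho(\theta)-k\theta\ \in\ \tfrac1{q_n}\mathbb Z\cap\tfrac1q\mathbb Z=\mathbb Z. \tag{9}$$

By (7), $a(\lambda_0)=\omega_k(\lambda_0)$.

*Step 4: the same integer occurs infinitely often.* Steps 1–3 apply to every rational in $I$, in particular to $\theta_n$. With $\lambda_n=e^{2\pi i\theta_n}$, the number $k_n=k(\theta_n)$ is therefore a positive integer, and

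$$\rho(\theta_n)\equiv k_n\theta_n\pmod 1,\qquad a(\lambda_n)=\omega_{k_n}(\lambda_n).$$

Comparison with (9) gives $k_n\equiv k\pmod{q_n}$. By (8), we may pass to a further subsequence on which $q_n>k$ and $k_n=k+lq_n$ for a fixed integer $l\ge0$.

Suppose that $l\ge1$. Choose $\mu_n=t_n\lambda_n$, with $t_n<1$ so close to $1$ that

$$q_n^2(1-t_n)\to0,\qquad \omega_{k_n}(\mu_n)-\omega_{k_n}(\lambda_n)\to0 .$$

Write $t_n^{q_n}=e^{-\varepsilon_n}$, so that $q_n\varepsilon_n\to0$, and define

$$H_n(\xi)=\psi_{\mu_n}\big(\mu_n^ke^{-\varepsilon_n\xi}\big).$$

The slit of $\Omega_{\mu_n}$ on the ray through $\mu_n^k$ starts at $\mu_n^{k-q_n}$, which corresponds to $\xi=-1$. By Lemma 4, $H_n$ is univalent and bounded by $2$ on the half-strip

$$\operatorname{Re}\xi>-1,\qquad|\operatorname{Im}\xi|<\frac{\pi}{q_n\varepsilon_n}.$$

Both $H_n(0)=\omega_k(\mu_n)$ and $H_n(l)=\omega_{k_n}(\mu_n)$ tend to $a(\lambda_0)$. By the theorems of Montel and Hurwitz, $H_n$ tends to this constant locally uniformly on $\operatorname{Re}\xi>-1$. For real $\xi\ge0$, Cauchy's estimate gives

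$$|H_n'(\xi)|\le2\max\Big(\frac1{\xi+1},\frac{q_n\varepsilon_n}{\pi}\Big).$$

Together, these facts show that $\sup_{\xi\ge0}|H_n(\xi+1)-H_n(\xi)|\to0$. But $H_n(\xi+1)=P_{\mu_n}^{q_n}(H_n(\xi))$, and $H_n([0,\infty])$ is a path from $\omega_k(\mu_n)$ to $0$. This contradicts Lemma 5.

Hence $l=0$. The functions $a$ and $\omega_k$ agree at the points $\lambda_n$, which accumulate at $\lambda_0\in U$. So $a\equiv\omega_k$. ■

## IV. Principal consequence for the family

**Theorem 2.** *Let $V_0$ be meromorphic on $\mathcal C$, with $V_0(0)=1$, and suppose that it continues meromorphically to a neighbourhood of a point $L_*\in\partial\mathcal C$. Define $V_p$ by (2).*

*(i) If $V_0$ is one of $E,W_1,W_2,\dots$, then $V_p\to E$ locally uniformly on $\mathcal C$.*

*(ii) Otherwise, the open set $\{L\in\mathcal C:V_p(L)\to\infty\}$ accumulates at $L_*$.*

*Proof:* Part (i) follows from Section II.

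For (ii), suppose the set does not accumulate at $L_*$. The function $a=a_0$ of (3) is meromorphic in $\mathbb D$, and $a(0)=0$. There is a small disc $U$, centred on the unit circle, such that $a$ is holomorphic in $U$ and $a(\lambda)\in K_\lambda$ on $U\cap\mathbb D$.

We check (4). Suppose that $z_1=a(\lambda_1)\in J_{\lambda_1}$ for some $\lambda_1\in U\cap\mathbb D$, and let $h_\lambda$ be the motion of Lemma 2. There are two cases.

- Suppose $a(\lambda)\equiv h_\lambda(z_1)$ near $\lambda_1$. By the identity theorem, $a$ follows the motion of the Julia set over all of $\mathbb D$. This contradicts $a(0)=0\notin J_0$.
- Otherwise, take $z\notin K_{\lambda_1}$ close to $z_1$. By Hurwitz's theorem, $a(\lambda)=h_\lambda(z)$ for some $\lambda$ near $\lambda_1$. Then $a(\lambda)\notin K_\lambda$, again a contradiction.

So (4) holds. By Theorem 1, $V_p\equiv E$ or $V_p\equiv W_m$ on $\mathcal C$ for some $p,m$.

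Every $V_j$ equals $1$ at $0$, so in the second case $m\ge1$. If $p\ge1$, then (2) gives $V_{p-1}=\pm E$ or $V_{p-1}=\pm W_{m-1}$. The value at $0$ forces the plus sign and excludes $W_0$. Descending to $p=0$, we find that $V_0$ is one of $E,W_1,W_2,\dots$ ■

The continuation hypothesis cannot be dropped. Take $a(\lambda)=\psi_\lambda(\lambda/2)$. Since $\Delta_\lambda$ omits $-\lambda/2$, Koebe's theorems give $a(\lambda)=O(\lambda^2)$. Thus $V_0=(2a+\lambda)/L$ is holomorphic on $\mathcal C$, equals $1$ at $0$, and gives convergence on all of $\mathcal C$. It is neither $E$ nor any $W_m$, because $\phi_\lambda(a(\lambda))=\lambda/2$. By Theorem 2, it has $\partial\mathcal C$ as a natural boundary.

## V. Examples

### A. Comparison between classical seeds

Every seed in Table I is holomorphic near $\overline{\mathcal C}$, so Theorem 2 applies at every boundary point. The three most accurate seeds are exactly those that fail.

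Table I: Accuracy of the seed and convergence of the weights.

| Seed | $V_0(L)$ | Leading term of $E-V_0$ | $V_p\to E$ on all of $\mathcal C$ |
|---|---|---|---|
| Newton | $1$ | $L/2$ | yes |
| Chebyshev | $1+L/2$ | $L^2/2$ | yes |
| Halley | $2/(2-L)$ | $L^2/4$ | no |
| Ostrowski | $(1-L)^{-1/2}$ | $L^2/8$ | no |
| Super Halley | $(2-L)/(2-2L)$ | $L^3/8$ | no |

Likewise, among the Chebyshev–Halley seeds $1+L/(2-2\gamma L)$ with $\gamma\in\mathbb C$, only $\gamma=0$ gives convergence on all of $\mathcal C$.

### B. Comparison on the equation $x^2-1=0$

**Corollary.** *Let $f(x)=x^2-1$, and let $\Pi$ be the half-plane $\operatorname{Re}x>1/2$. With Newton's seed, $F_p\to1$ locally uniformly on $\Pi$. With the super Halley seed:*

*(i) $F_p(x)\to1$ for every real $x>1/2$.*

*(ii) $F_p(x)\to\infty$ on an open subset of $\Pi$ that accumulates at every point of $\partial\Pi$.*

*(iii) There are points $x\in\Pi$, arbitrarily close to $1/2$, such that $F_p(x)=-1$ for all large $p$.*

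In (iii), a single step lands exactly on the more distant root.

*Proof:* Here $\lambda=1-1/x$ maps $\Pi$ onto $\mathbb D$, and (1) and (3) give

$$F_p(x)=1-2x\,a_p(\lambda).$$

The statement for Newton's seed and part (ii) follow from Theorem 2.

For real $\lambda\in(-1,1)$, the basin $A_\lambda$ contains the interval $(-1,1-\lambda)$. By (3), $a_0$ lies in this interval exactly when $|LV_0|<2-\lambda$. If $0\le L<1/2$, then $|LV_0|<3/4$. If $-3/2<L<0$, then $\lambda<0$ and $|LV_0|<3/2$. This proves (i).

Finally, $F_p(x)=-1$ means that $a_p=1-\lambda$. This is a fixed point, so the equality persists for larger $p$. Its other preimage is $-1$.

If (iii) failed, the functions $(a_p+1)/(2-\lambda)$ would omit $0$ and $1$ on $U\cap\mathbb D$, for some small disc $U$ centred at $-1$. They would then form a normal family. By (i) and Vitali's theorem, $a_p\to0$ on all of $U\cap\mathbb D$, contradicting (ii). ■

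## VI. Conclusion

We have determined which seeds make the recursion (2) converge to Euler's weight on the whole cardioid. Among meromorphic seeds with $V_0(0)=1$ that continue across some boundary point, they are Euler's weight and the sequence generated by Newton's weight. The super Halley seed of [2] is more accurate near $L=0$ than Newton's or Chebyshev's, but its weights diverge on an open set that accumulates on the entire boundary of the cardioid. That set contains no real value of $L$, so real test problems cannot reveal it.

These results concern the limit in $p$ and do not affect the local cubic convergence of any fixed member of the family. The proof is qualitative and gives no estimate for the area of the divergence set.
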